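# The Length of a Threshold Learning Curve

Claude

*Autonomous unpublished manuscript*

A threshold detector trained by error correction may gain accuracy, lose it, and gain it again. We ask how large these gains and losses can be in total. The sum of their absolute values over all trials is called the *length* of the learning curve.

A "learning length theorem" is proved. If the increment is fixed, and no threshold performs worse than both constant guesses, then the length is at most the $L^1$ distance between the two constituent densities. This holds for every increment size and every initial threshold, and the constant 1 in the bound cannot be lowered.

The theorem rests on an inequality for birth-death chains with monotone step probabilities and sufficiently large holding probabilities: the absolute probability current through any level, summed over all time, is at most one. A corresponding bound holds for one-dimensional diffusions with additive noise and continuous nonincreasing drift.

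Examples show that a fixed-increment learning curve can follow any finite pattern of rises and falls. They also show that no constant multiple of the bound holds for all nonincreasing increments, even nearly constant ones.

## 1. INTRODUCTION

Sklansky and Bershad [1] studied a trainable detector, related to a model of Kac [2], which they called the threshold learning process, or TLP. They proved that in the limit of infinitesimal increments, and for single-crossing channels, its learning curve is monotonic or single-peaked. They conjectured the same for finite increments.

Example 1 below shows that the number of peaks is in fact unbounded. We therefore ask a different question: **how much can a TLP learn and unlearn over its whole training?** In the infinitesimal limit the threshold moves in one direction, so its learning curve is no longer than the graph of accuracy against threshold, both lengths being measured vertically. A discrete threshold keeps recrossing the same ground. We show that with a fixed increment it nevertheless obeys exactly the same bound.

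Many learners are known to have nonmonotonic learning curves [3]. For birth-death chains, total positivity controls oscillation in time when the chain starts at an end point [4]. For arbitrary starting points, the variation-diminishing property [5], the gradient estimates for monotone rates [6], and the maximum principle for currents [7] control oscillation in space.

The closest general results on oscillation in time are the variational inequalities of Jones and Reinhold [8] and Le Merdy and Xu [9]. These cover far more semigroups than ours, but they bound an $L^p$ norm of the $q$-variation, with $q>2$. For $q\le 2$ such bounds fail even for the Ornstein–Uhlenbeck semigroup [10]. Our inequality concerns functions of bounded variation. It has $q=1$, holds at every starting point, and has the best constant. We know of no earlier result of this kind for general monotone rates or drifts.

### 1.1. The Threshold Learning Process

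At each trial a source independently emits 0 or 1, and the detector observes a real number $v$. The joint density of the symbol $i$ and the observation is the *constituent density* $f_i(v)$. Let $F_i(k)=\int_{-\infty}^k f_i$ and $\rho=F_0(\infty)$, with $0<\rho<1$.

The detector guesses 1 when $v$ is at least its threshold $k$. The probabilities of a false alarm, a false rest, and a correct guess are

$$R(k)=\rho-F_0(k),\qquad L(k)=F_1(k),\qquad S(k)=1-R(k)-L(k). \tag{1}$$

At trial $n$ the threshold $k_n$ rises by $\Delta_n$ after a false alarm, falls by $\Delta_n$ after a false rest, and otherwise stays. The increments $\Delta_n>0$ and the initial threshold $k_0$ are prescribed. The *learning curve* is $z_n=E\,S(k_n)$, and the *variance curve* is $q_n=\operatorname{Var}S(k_n)$.

### 1.2. The Length of a Learning Curve

The length of a sequence $a_n$ is $\sum_{n\ge0}|a_{n+1}-a_n|$. We write $\mathrm{TV}(\varphi)$ for the total variation of a function $\varphi$. By (1),

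$$\Lambda\triangleq \mathrm{TV}(S)=\int_{-\infty}^{\infty}|f_0(v)-f_1(v)|\,dv .$$

We shall prove that a fixed-increment learning curve has length at most $\Lambda$ whenever

$$S(k)\ge\min(\rho,1-\rho)\quad\text{for all }k. \tag{2}$$

The two numbers on the right are the accuracies of the two constant guesses. Condition (2) holds in two familiar cases.

(a) The channel is *single-crossing*, as in the shape theorem of [1]: $f_0>f_1$ to the left of some point $b$, and $f_0<f_1$ to its right. Then $S$ rises from $1-\rho$ and falls to $\rho$, and $\Lambda=2S(b)-1$.

(b) The conditional distribution functions $G_0=F_0/\rho$ and $G_1=F_1/(1-\rho)$ satisfy $G_0\ge G_1$. Then $S=\rho G_0+(1-\rho)(1-G_1)$ satisfies (2). This includes a positive signal in additive noise with any density.

## 2. BASIC EQUATIONS

### 2.1. The Current

With a fixed increment $\Delta$, we have $k_n=k_0+\Delta X_n$, where $X_n$ is a birth-death chain. We call the integers *sites*, and the points of $\mathbb Z+\frac12$ *gaps*. From site $x$ the chain steps right, steps left, or holds with probabilities $R_x$, $L_x$, $S_x$. By (1),

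$$R_x\text{ is nonincreasing and }L_x\text{ is nondecreasing.} \tag{3}$$

Since $R\le\rho$ and $L\le1-\rho$, condition (2) gives

$$\min(R_x,L_{x+1})\le\min(S_x,S_{x+1})\quad\text{for all }x. \tag{4}$$

These are the only properties of the TLP that we use.

The *current* through the gap $e$, for the chain started at $x$, is

$$J_n(x,e)\triangleq P_x(X_{n+1}>e)-P_x(X_n>e).$$

For any function $\varphi$ on the sites, summation by parts gives

$$E_x\varphi(X_{n+1})-E_x\varphi(X_n)=\sum_e\big[\varphi(e+\tfrac12)-\varphi(e-\tfrac12)\big]J_n(x,e). \tag{5}$$

Our task is thus to show that $\sum_n|J_n(x,e)|\le1$.

### 2.2. Generating Functions

By a *finite chain* we mean an irreducible birth-death chain on a finite interval of at least two sites. Its stationary distribution $\pi$ satisfies $\pi_xR_x=\pi_{x+1}L_{x+1}$.

Let $0<s<1$, and let $\tau$ be independent of the chain, with $P(\tau=n)=(1-s)s^n$ for $n\ge0$. Define

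$$C(x,e)\triangleq\sum_{n\ge0}J_n(x,e)\,s^{n+1}=P_x(X_\tau>e)-1_{\{x>e\}}. \tag{6}$$

For a power series $A$, let $\|A\|$ be the sum of the absolute values of its coefficients. Then $\|AB\|\le\|A\|\,\|B\|$. If the finite chain is aperiodic, its transition probabilities converge geometrically, so $\|C(x,e)\|<\infty$.

The *imbalance* at a site or gap $h$ is

$$D_h\triangleq\begin{cases}C(h,h-\frac12)+C(h,h+\frac12)&\text{if }h\text{ is a site},\\[2pt] C(h-\frac12,h)+C(h+\frac12,h)&\text{if }h\text{ is a gap}.\end{cases} \tag{7}$$

In both cases $D_h=E\,\operatorname{sgn}(X_\tau-h)$, where the chain starts at $h$ if $h$ is a site, and at either neighbor of $h$ with equal probability if $h$ is a gap.

The proof has three steps. We first find the signs of the currents in a symmetric chain. We then express the currents of an arbitrary chain through those of a symmetric one, with $-D_h$ as a reflection coefficient. Finally, we apply this expression from both sides of the point where the drift changes sign, which gives a closed pair of inequalities.

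## 3. MIRROR CHAINS

Let $h$ be a site or a gap. A *mirror chain* about $h$ is a finite chain, on an interval symmetric about $h$, such that

$$R_x=L_{2h-x},\qquad L_x\text{ is nondecreasing},\qquad L_y+R_y+L_{y+1}\le1\ \text{ for }y<h. \tag{8}$$

The last condition makes the holding probability at the left end positive, so the chain is aperiodic.

The following proof combines Siegmund's dual chain [11] with a reflection coupling [12]. Pascu and Gageonea [13] used reflection couplings in a similar way to compare heat kernels.

**Lemma 1.** *In a mirror chain about $h$, let $x<h$ be a site. Then*

*(a) $J_n(x,e)\ge0$ for all $n$ and all gaps $e>x$;*

*(b) $J_n(x,e)+J_n(x+1,e)\ge0$ for all $n$ and all gaps $e>x$;*

*(c) $J_n(x,x+\frac12)+J_n(x,x-\frac12)\ge0$ for all $n$;*

*(d) the negative terms of $J_n(x,x-\frac12)$, $n\ge0$, have total absolute value at most $\frac12$.*

*Proof.* Extend the step probabilities by putting $(R,L)=(1,0)$ to the left of the state space and $(R,L)=(0,1)$ to its right. Then (8) holds on all of $\mathbb Z$. By symmetry, $R_y+L_{y+1}\le1$ for every $y$.

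*The dual chain.* Let $Y$ be the chain on the gaps that, from $t+\frac12$, steps left with probability $R_t$ and right with probability $L_{t+1}$. Fix a gap $e=y+\frac12$ inside the state space; other gaps carry no current. For gaps $a$, put

$$g_n(a)=P_y(X_n<a)-P_{y+1}(X_n<a).$$

Then $g_0(a)=1_{\{a=e\}}$. For $a=t+\frac12$, the forward equation of $X$ gives

$$g_{n+1}(a)=R_t\,g_n(a-1)+(1-R_t-L_{t+1})\,g_n(a)+L_{t+1}\,g_n(a+1).$$

Hence $g_n(a)=P(Y_n=e\mid Y_0=a)$. Also $J_n(x,e)=R_yP_x(X_n=y)-L_{y+1}P_x(X_n=y+1)$. By reversibility,

$$J_n(x,e)=\frac{\pi_yR_y}{\pi_x}\big[g_n(x+\tfrac12)-g_n(x-\tfrac12)\big]. \tag{9}$$

*The coupling.* Start two copies $Y,Y'$ at $x-\frac12$ and at either $x+\frac12$ or $x+\frac32$. We couple them so that, before they meet, $Y<Y'$ and $Y+Y'$ never increases. After meeting they move together.

Suppose they are at $a<a'$, with $a+a'\le 2x+1\le2h$.

If $a'-a\ge2$, then (8) gives

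$$L_{a+1/2}\le R_{a'-1/2},\qquad L_{a'+1/2}\le R_{a-1/2}.$$

Thus the step of $Y$ is stochastically at most the negative of the step of $Y'$. We couple the steps so that their sum is at most 0. The copies cannot cross.

If $(a,a')=(t-\frac12,t+\frac12)$, then $t\le x<h$. Take $U$ uniform on $(0,1)$. Let $Y$ step left if $U\le R_{t-1}$, and right if $U>1-L_t$. Let $Y'$ step right if $U\le L_{t+1}$, and left if $L_{t+1}<U\le L_{t+1}+R_t$. By (8),

$$L_{t+1}\le R_{t-1},\qquad L_{t+1}+R_t\le1-L_t.$$

So when $Y'$ steps right, $Y$ steps left. When $Y$ steps right, $Y'$ holds and they meet. When $Y'$ steps left, they meet or both step left. The required properties follow. Moreover, with probability at least $R_t+L_t$, the copies meet or their sum strictly decreases.

*Consequences.* Before meeting, $Y\le x-\frac12$. Hence, for $e>x$,

$$g_n(x+\tfrac12)\ge g_n(x-\tfrac12),\qquad g_n(x+\tfrac32)\ge g_n(x-\tfrac12).$$

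The first inequality and (9) give (a). Since $R_x\ge L_{x+1}$, we have $\pi_x\le\pi_{x+1}$. The sum in (b) is therefore at least

$$\frac{\pi_yR_y}{\pi_{x+1}}\big[g_n(x+\tfrac32)-g_n(x-\tfrac12)\big]\ge0.$$

Now start the pair at $(x-\frac12,x+\frac12)$, and let $m_n$ be the probability that it is in this position at time $n$. Before meeting, $Y_n=x-\frac12$ forces $Y'_n=x+\frac12$. So (9) gives

$$J_n(x,x+\tfrac12)\ge R_xm_n,\qquad J_n(x,x-\tfrac12)\ge-L_xm_n .$$

Since $R_x\ge L_x$, this proves (c). Each visit to the initial position is the last with probability at least $R_x+L_x$. Hence $L_x\sum_n m_n\le L_x/(R_x+L_x)\le\frac12$, which proves (d). Q.E.D.

## 4. THE IMAGE EQUATION

Let $X$ be a finite chain. Let $h$ be a site or gap to the right of its left end and not beyond its right end. If $h$ is a site, assume $L_h\le\frac12$.

The *image chain* about $h$ keeps the part of $X$ to the left of $h$ and reflects it:

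$$\tilde R_x=R_x\ \ (x<h),\qquad \tilde L_x=L_x\ \ (x\le h),\qquad \tilde R_x=\tilde L_{2h-x}.$$

A tilde marks quantities belonging to this chain. The method of images is classical for symmetric birth-death processes [14]. The next lemma adapts it to a chain with no symmetry.

**Lemma 2.** *For every site $x\le h$ of the chain and every gap $e\le h$,*

$$C(x,e)=\tilde C(x,e)+D_h\,\tilde C(x,2h-e). \tag{10}$$

*Proof.* Fix $s$. Let $c=\lfloor h\rfloor$ and $M(x,y)=P_x(X_\tau=y)$. Then $M=(1-s)I+sPM$, where $P$ is the transition matrix.

The measures $\pi$ and $\tilde\pi$ are proportional on the sites up to $c$. By reversibility, and the symmetry of the image chain, both of the functions

$$K_1(x,y)=\frac{M(x,y)-\tilde M(x,y)}{\pi_y},\qquad K_2(x,y)=\frac{\tilde M(x,2h-y)}{\pi_y}\qquad(x,y\le c)$$

are symmetric in $x$ and $y$. For $x<c$, both satisfy $K_i(x,y)=s\sum_{x'}P(x,x')K_i(x',y)$.

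Let $T_c$ be the hitting time of $c$, and put $u(x)=E_xs^{T_c}$. Optional stopping gives $K_i(x,y)=u(x)K_i(c,y)$. By symmetry,

$$K_i(x,y)=u(x)u(y)K_i(c,c).$$

Since $K_2(c,c)>0$, there is a number $\kappa$ such that

$$M(x,y)=\tilde M(x,y)-\kappa\,\tilde M(x,2h-y)\qquad(x,y\le c). \tag{11}$$

We show that $\kappa=D_h$.

*Case 1. $h$ is a site.* Putting $x=h$ in (11) gives $M(h,y)=(1-\kappa)\tilde M(h,y)$. Sum over $y\le h$, giving $y=h$ the weight $\frac12$. The result is $(1-D_h)/2=(1-\kappa)/2$.

*Case 2. $h$ is a gap.* Let $\phi(x)=P_x(X_\tau>h)$. Summing (11) over $y\le c$ gives $\phi(x)=(1+\kappa)\tilde\phi(x)$ for $x\le c$. Both $\phi$ and $\tilde\phi$ satisfy

$$\phi(c)=s\,[L_c\phi(c-1)+S_c\phi(c)+R_c\phi(c+1)],$$

with the same coefficients, and $R_c>0$. Hence the proportionality extends to $x=c+1$. But $\phi(c)+\phi(c+1)=1+D_h$ and $\tilde\phi(c)+\tilde\phi(c+1)=1$. So again $\kappa=D_h$.

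Summing (11) over $y<e$ and using (6) yields (10). Q.E.D.

**Lemma 3.** *Suppose $X$ is aperiodic and its image chain about $h$ is a mirror chain.*

*(i) There is $w\in[0,1)$ such that $\|D_{h-1/2}\|-1\le w\,(\|D_h\|-1)$.*

*(ii) If $\|D_h\|\le1$, then $\|C(x,x\pm\frac12)\|\le1$ for every site $x<h$.*

*Proof.* Let $\beta_e=\sum_{y<e}\tilde\pi_y$. For $x\le h$ and $e\le h$, convergence to equilibrium and symmetry give, at $s=1$,

$$\tilde C(x,e)=1_{\{x<e\}}-\beta_e,\qquad \tilde C(x,2h-e)=\beta_e. \tag{12}$$

(i) By (7), $D_{h-1/2}$ is a sum of two series $C(x,e)$ to which (10) applies. Thus

$$D_{h-1/2}=\tilde D_{h-1/2}+W D_h ,$$

where $W$ is the sum of the two corresponding series $\tilde C(x,2h-e)$.

Both $\tilde D_{h-1/2}$ and $W$ have nonnegative coefficients. If $h$ is a gap, this follows from Lemma 1(c) and 1(a), respectively, with $x=h-\frac12$. If $h$ is a site, it follows from Lemma 1(b), with $x=h-1$ and $e=h\mp\frac12$.

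Their norms are therefore their values at $s=1$. By (12), these are $1-w$ and $w$, where $w=1-\tilde\pi_{\lfloor h\rfloor}$. Hence $\|D_{h-1/2}\|\le 1-w+w\|D_h\|$.

(ii) Let $e=x\pm\frac12$. By Lemma 1(a) and (12), $\|\tilde C(x,2h-e)\|=\beta_e$.

If $e=x+\frac12$, the same argument gives $\|\tilde C(x,e)\|=1-\beta_e$. If $e=x-\frac12$, the coefficients of $\tilde C(x,e)$ sum to $-\beta_e$. By Lemma 1(d), the negative ones have total absolute value at most $\frac12$, so $\|\tilde C(x,e)\|\le1-\beta_e$.

In both cases (10) gives $\|C(x,e)\|\le(1-\beta_e)+\beta_e=1$. Q.E.D.

## 5. THE LEARNING LENGTH THEOREM

### 5.1. The Total Current

**Theorem 1.** *If a birth-death chain on $\mathbb Z$ satisfies (3) and (4), then for every site $x$ and every gap $e$,*

$$\sum_{n=0}^\infty\big|P_x(X_{n+1}>e)-P_x(X_n>e)\big|\le1 .$$

*Proof.* Appendix 1 shows that it suffices to treat a finite aperiodic chain satisfying (3) and (4) within its state space. Consider the interlaced sequence

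$$\dots\ge R_y-L_y\ge R_y-L_{y+1}\ge R_{y+1}-L_{y+1}\ge\cdots .$$

It starts positive and ends negative. So for some $y$, either $L_y\le R_y\le L_{y+1}$ or $R_y\ge L_{y+1}\ge R_{y+1}$. Reversing the axis interchanges these cases and preserves (3) and (4). After a translation, we may assume that 0 and 1 are states and that

$$L_0\le R_0\le L_1 . \tag{13}$$

*The left side.* Take the image of $X$ about $h=\frac12$. Its left-step probabilities, in order, are

$$\dots,L_{-1},L_0,R_0,R_{-1},\dots,$$

which are nondecreasing by (3) and (13). For $y\le-1$ we have $L_{y+1}\le R_y$, so (4) gives $L_{y+1}\le S_y$. For $y=0$, (4) gives $\tilde L_1=R_0\le S_0$. Thus (8) holds, and Lemma 3(i) yields

$$\|D_0\|-1\le w\,(\|D_{1/2}\|-1). \tag{14}$$

*The right side.* Take the image of the chain $-X$ about $h=0$. This is allowed, because $R_0\le S_0$ implies $R_0\le\frac12$. Its left-step probabilities are

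$$\dots,R_2,R_1,R_0,L_1,L_2,\dots,$$

again nondecreasing. The last condition in (8) reads $R_{y-1}\le S_y$ for $y\ge1$. It follows from (4), since $R_{y-1}\le L_y$. Reversing the axis changes only the signs and locations of the currents and imbalances. So Lemma 3(i) yields

$$\|D_{1/2}\|-1\le w'\,(\|D_0\|-1). \tag{15}$$

*Closing the inequalities.* Both norms are finite, and $w,w'\in[0,1)$. Hence (14) and (15) imply

$$\|D_0\|\le1,\qquad\|D_{1/2}\|\le1.$$

Lemma 3(ii), applied to $X$ and to $-X$, now gives $\|C(y,y\pm\frac12)\|\le1$ for $y\le0$ and for $y\ge1$.

Finally, let $x$ and $e$ be arbitrary, and let $y$ be the site next to $e$ on the same side as $x$. The chain must visit $y$ before crossing $e$. By the strong Markov property and the lack of memory of $\tau$,

$$C(x,e)=E_x[s^{T_y}]\;C(y,e).$$

The first factor has norm 1. Q.E.D.

Condition (4) cannot simply be dropped. Let $\frac13<r\le\frac12$ and $R_x=r$ for all $x$. Let $L_x=r$ for $x\ge-1$, and $L_x=0$ otherwise. Then $P_0(X_n>0)$ begins $0,\ r,\ 2r-3r^2$, and tends to 1 by null recurrence. Since $2r-3r^2<r$, its length exceeds 1. In this family, (4) holds exactly when $r\le\frac13$.

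### 5.2. Learning Curves and Variance Curves

**Theorem 2 (learning length theorem).** *Suppose a TLP has a fixed increment and satisfies (2). Then for every increment size, every initial threshold, and every $\varphi:\mathbb R\to\mathbb R^d$ of bounded variation,*

$$\sum_{n=0}^\infty\big|E\varphi(k_{n+1})-E\varphi(k_n)\big|\le\mathrm{TV}(\varphi). \tag{16}$$

*In particular,*

$$\sum_{n=0}^\infty|z_{n+1}-z_n|\le\int_{-\infty}^\infty|f_0(v)-f_1(v)|\,dv. \tag{17}$$

*Proof.* Take absolute values in (5), sum over $n$, and apply Theorem 1. For (17), take $\varphi=S$. Q.E.D.

We note four consequences, all under condition (2). The first three assume a fixed increment.

(a) The learning curve has at most $\Lambda/2\varepsilon$ successive episodes in which it falls by at least $\varepsilon$ and then rises by at least $\varepsilon$.

(b) With $\varphi=(R,L)$, the path of the mean operating point is no longer, in arc length, than the operating characteristic $k\mapsto(R(k),L(k))$ itself.

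(c) Let the range of $S$ have width $\omega$ and midpoint $m$. Then $q_n=E[S(k_n)-m]^2-(z_n-m)^2$, and $t\mapsto(t-m)^2$ has Lipschitz constant $\omega$ on that range. So the variance curve has length at most $2\omega\Lambda$.

(d) If training consists of $j$ stages, each with a fixed increment, the learning curve has length at most $j\Lambda$. To see this, condition on the threshold at the start of each stage.

Appendix 2 carries (16) over to diffusions.

## 6. SHARPNESS AND TIME-VARYING INCREMENTS

Our three examples use one construction. Start from a *blind* channel, in which $f_0=f_1=f$ and $\int f=\frac12$. Let $\varphi$ be continuously differentiable and vanish at $\pm\infty$, with $\varphi'>0$ to the left of $b$, $\varphi'<0$ to its right, and $\varphi(b)=1$. For $0<\varepsilon<\frac12$, put

$$f_0=(1-2\varepsilon)f+\varepsilon\max(\varphi',0),\qquad f_1=(1-2\varepsilon)f+\varepsilon\max(-\varphi',0).$$

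This channel is single-crossing, with $\rho=\frac12$, $S=\frac12+\varepsilon\varphi$, and $\Lambda=2\varepsilon$. Only finitely many thresholds can be reached in $n$ trials. Hence, for any prescribed increments and each $n$,

$$\frac{z_n-\frac12}{\varepsilon}\longrightarrow E\varphi(k_n)\quad\text{as }\varepsilon\to0, \tag{18}$$

where the expectation refers to the blind channel.

The perturbed channel has a unique equal-error point. In each example the blind channel has $R(k_0)>L(k_0)$, so for small $\varepsilon$ this point differs from $k_0$. Thus the channels and initial thresholds meet the hypotheses of the shape theorem of [1].

**EXAMPLE 1.** *With a fixed increment, every finite pattern of rises and falls occurs.* (Chen, Min, Belkin and Karbasi [15] prescribed the shape of a regression risk curve in a similar spirit.)

Let $\Delta=1$, $k_0=0$, and $0<\mu<\frac14$. Let $f$ have mass $\frac14-\mu$ below $-N-1$ and mass $\frac14+\mu$ above $N+1$. For $N$ trials, the blind threshold is then a random walk with $R=\frac14+\mu$ and $L=\frac14-\mu$.

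Take $b>N+1$. Up to a common scale factor, the differences $a_e=\varphi(e+\frac12)-\varphi(e-\frac12)$, $|e|<N$, can be any positive numbers. For $n<N$, we have $J_n(0,e)=0$ when $|e|>n+\frac12$, while

$$J_n(0,n+\tfrac12)=R^{n+1},\qquad J_n(0,-n-\tfrac12)=-L^{n+1}.$$

Choose $a_{n+1/2}$ and $a_{-n-1/2}$ successively for $n=0,1,\dots,N-1$. Making one of them large gives (5) either desired sign, without affecting earlier trials. By (18), the differences $z_{n+1}-z_n$ have these signs for small $\varepsilon$. The discrete shape conjecture of [1] therefore fails even for fixed increments.

**EXAMPLE 2.** *The constant 1 in (17) is best possible.*

Use the same walk, and consider $P(0\le k_n\le M)$, which equals 1 at $n=0$. Choose $n_1$ large, then $\mu$ small, then $n_2=M$ large, and then $N$ large. By the central limit theorem and the law of large numbers, this probability can be made arbitrarily close to $\frac12$ at $n_1$, to 1 at $n_2$, and to 0 at $N$.

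Let $\varphi$ be close to 1 at the integers in $[0,M]$, and close to 0 at the other integers. The length of $E\varphi(k_n)$ up to trial $N$ is then at least 2 less an arbitrarily small amount. By (18), the ratio of the learning curve's length to $\Lambda$ comes arbitrarily close to 1. This curve contains a valley nearly half as deep as the whole range of $S$.

**EXAMPLE 3.** *For every $B$ and every $0<\eta\le\frac18$, there are a single-crossing channel and nonincreasing increments in $[1-\eta,1]$ whose learning curve is longer than $B\Lambda$.*

Let $f$ have mass $\frac18$ on $(-\frac12,-\frac14)$ and mass $\frac38$ on $(\frac14,\frac12)$. Let $k_0=0$ and $\Delta_0=1$, and write $\delta_j=\Delta_{j-1}-\Delta_j\ge0$, with $\sum_j\delta_j\le\eta$. Let $\xi_n$ be the number of upward moves minus the number of downward moves in the first $n$ trials. Summation by parts gives

$$k_n=\Delta_n\xi_n+O_n,\qquad O_n=\sum_{j=1}^n\delta_j\xi_j .$$

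In the blind channel, induction shows that $\xi_n\in\{-1,0,1\}$ and $|O_n|\le\eta$. In these three states, $(R,L)$ equals $(\frac12,0)$, $(\frac38,\frac18)$, and $(0,\frac12)$. So $\xi_n$ is an ergodic Markov chain whose law does not depend on the $\delta_j$. Its stationary distribution is $(\frac18,\frac12,\frac38)$, with mean $\frac14$. Moreover,

$$P(k_n>0)=P(\xi_n=1)+P(\xi_n=0,\ O_n>0). \tag{19}$$

The right side is unchanged when all the $\delta_j$ are multiplied by a positive constant. We may therefore choose them freely and rescale afterward. We alternate two kinds of block.

(a) Put $\delta_j=1$ for a long run of trials. By the ergodic theorem, $P(O_n>0)$ tends to 1, so (19) eventually exceeds $0.87$.

(b) At one trial $j$, late enough that $P(\xi_j=-1)>0.12$, let $\delta_j$ exceed the sum of all its predecessors. Follow it by a long run of zeros. Then $O_n<0$ whenever $\xi_j=-1$. The upper limit of (19) is less than $\frac38+\frac12(0.88)=0.815$, so (19) eventually falls below $0.82$.

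After any desired number of alternations, put the remaining $\delta_j$ equal to zero, and rescale so that their sum is $\eta$. Only finitely many thresholds are reachable during the alternations. Choose $\varphi$ close to 1 at the positive ones and close to 0 at the others. Then $E\varphi(k_n)$ has length as large as we please, and (18) completes the example.

## 7. CONCLUDING REMARKS AND SUMMARY

Under condition (2) and a fixed increment, the randomness of training can produce any finite number of peaks. It cannot make the learning curve longer than $\Lambda$, which is the bound obeyed in the noiseless limit.

In the continuous theory of [1], varying the increments only changes the time scale, and so leaves the length unchanged. Example 3 shows that no version of this statement holds uniformly over channels for the discrete TLP. An arbitrarily small total decrease of the increment can make the length an arbitrarily large multiple of $\Lambda$.

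We leave two problems open.

1. Under (2), is the length bounded by a multiple of $\Lambda$, uniformly over channels, for the increments $\Delta_n=c(n+1)^{-\gamma}$ with $0<\gamma\le1$?
2. How fast can the ratio of length to $\Lambda$ grow with the number of stages, when the increments decrease from stage to stage?

## APPENDIX 1

We reduce Theorem 1 to finite aperiodic chains. Fix $x$, $e$, and $N$. The sum $\sum_{n<N}|J_n(x,e)|$ is a continuous function of finitely many step probabilities.

For $0<\varepsilon<\frac14$, replace $R_y$ and $L_y$ by $(1-4\varepsilon)R_y+\varepsilon$ and $(1-4\varepsilon)L_y+\varepsilon$. Then $S_y$ becomes $(1-4\varepsilon)S_y+2\varepsilon$. Conditions (3) and (4) are preserved, and all three probabilities become positive.

Next restrict the chain to $[x-N-1,\,x+N+1]$, replacing outward steps at the ends by holds. This preserves (3) and (4) within the interval, and leaves the first $N$ steps unchanged. The resulting chain is finite, irreducible, and aperiodic.

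The bound for such chains gives the general bound on letting $\varepsilon\to0$ and then $N\to\infty$.

## APPENDIX 2

**Theorem A2.** *Let $dZ_t=\beta(Z_t)\,dt+dW_t$, where $W$ is Brownian motion and $\beta$ is continuous and nonincreasing. For every starting point and every continuous $\varphi$ of bounded variation, the function $t\mapsto E\varphi(Z_t)$ has total variation at most $\mathrm{TV}(\varphi)$ on $[0,\infty)$.*

*Proof.* Since $\beta$ is continuous and nonincreasing, the equation has a unique nonexplosive solution.

Consider the chain with space step $\varepsilon$ and time step $\varepsilon^2/2$ that steps right and left from $v$ with probabilities $\frac14\pm\gamma(v)$. Here $\gamma(v)$ is $\varepsilon\beta(v)/4$, truncated to $[-\frac14,\frac14]$. Its holding probability is $\frac12$, so (3) and (4) hold. By (5) and Theorem 1, the expectation of $\varphi$ along this chain has length at most $\mathrm{TV}(\varphi)$.

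As $\varepsilon\to0$, the jumps vanish, and the drift and variance per unit time converge locally uniformly to $\beta$ and 1. Under these conditions, with continuous coefficients and a well-posed limit equation, the chains converge in law to $Z$ [16, Theorem 11.2.3]. The bound passes to the limit along every finite increasing set of times. Q.E.D.

## REFERENCES

1. J. Sklansky and N. J. Bershad, The dynamics of time-varying threshold learning. *Information and Control* **15** (1969), 455–486.
2. M. Kac, A note on learning signal detection. *IRE Trans. Information Theory* **IT-8** (1962), 126–128.
3. M. Loog and T. Viering, A survey of learning curves with bad behavior: or how more data need not lead to better performance. arXiv:2211.14061 (2022).
4. S. Karlin, Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* **111** (1964), 33–107.
5. S. N. Evans and R. J. Williams, Transition operators of diffusions reduce zero-crossing. *Trans. Amer. Math. Soc.* **351** (1999), 1377–1389.
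6. D. Chafaï and A. Joulin, Intertwining and commutation relations for birth-death processes. *Bernoulli* **19** (2013), 1855–1879.
7. J. Copperman et al., Transient probability currents provide upper and lower bounds on non-equilibrium steady-state currents in the Smoluchowski picture. arXiv:1810.09964 (2018).
8. R. L. Jones and K. Reinhold, Oscillation and variation inequalities for convolution powers. *Ergodic Theory Dynam. Systems* **21** (2001), 1809–1829.
9. C. Le Merdy and Q. Xu, Strong $q$-variation inequalities for analytic semigroups. *Ann. Inst. Fourier* **62** (2012), 2069–2097.
10. V. Casarino, P. Ciatti and P. Sjögren, Variational inequalities for the Ornstein–Uhlenbeck semigroup: the higher-dimensional case. arXiv:2405.00497 (2024).
11. D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* **4** (1976), 914–924.
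12. T. Lindvall and L. C. G. Rogers, Coupling of multidimensional diffusions by reflection. *Ann. Probab.* **14** (1986), 860–872.
13. M. N. Pascu and M. E. Gageonea, Monotonicity properties of the Neumann heat kernel in the ball. *J. Funct. Anal.* **260** (2011), 490–500.
14. A. Di Crescenzo and B. Martinucci, A review on symmetry properties of birth-death processes. *Lecture Notes of Seminario Interdisciplinare di Matematica* **12** (2015), 81–96.
15. L. Chen, Y. Min, M. Belkin and A. Karbasi, Multiple descent: design your own generalization curve. *Advances in Neural Information Processing Systems* **34** (2021).
16. D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*. Springer, Berlin, 1979.
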